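\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Adv}{\mathrm{Adv}}

\title{Vertex Connectivity Determines the Optimal Risk of\\ Private Decentralized Nonconvex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbations that cancel across a graph let agents average private data almost as accurately as a trusted curator could. We determine how much of the curator's power a graph retains for nonconvex learning, when every interactive protocol is allowed. Suppose that $K$ agents hold one sample each and require differential privacy against any $t$ colluding agents. Let $b$ be the size of the largest set of agents no two of which can be disconnected by deleting $t$ others. For smooth nonconvex losses in dimension $M\gtrsim t(t+\log K)$ and a constant privacy level, the optimal excess risk on every connected graph is $\Theta(\min\{1,\sqrt{M/b}\})$. The samples of the other $K-b$ agents improve it by at most a constant factor, whatever the noise correlations, message lengths and number of rounds. The lower bound follows from a reduction that applies to any finite statistical problem. Up to a factor $K^{O(t)}$, no agent can tell distributions apart better than a curator with $\max\{b,t\}$ private and $O(t^2+t\log K)$ public samples. The proof combines a splitting inequality for interactive protocols with lean tree decompositions.
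\end{abstract}

\section{Introduction and Related Works}

Let $K$ agents be linked by a connected graph $G=(V,E)$. Agent $k$ holds a sample $\x_k$, drawn independently from an unknown distribution $P$. Given a smooth loss $Q$, which need not be convex, the agents seek a model $w\in\mathbb{R}^M$ that solves
\begin{equation}\label{eq:problem}
  \min_{\|w\|\le 1} J(w),\qquad J(w)\triangleq \E_{\x\sim P}\, Q(w;\x).
\end{equation}
They can talk only to their neighbors, and each sample must remain differentially private~\cite{DMNS} against any $t$ other agents who pool what they see. A trusted curator holding all samples would reach an excess risk of order $\sqrt{M/K}$ at a constant privacy level.

Vlaski and Sayed~\cite{VS} proposed to reduce the cost of having no curator by adapting the noise to the graph. In their diffusion algorithm, agent $\ell$ adds a perturbation $\boldsymbol{q}_{\ell k}$ to the estimate that it sends to agent $k$, subject to
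\begin{equation}\label{eq:nullspace}
  \sum_{\ell=1}^K\sum_{k=1}^K a_{\ell k}\,\boldsymbol{q}_{\ell k}=0,
\end{equation}
where $a_{\ell k}$ are the combination weights. These graph-homomorphic perturbations drop out of the network average, which leads to a bound on the gradient norm for nonconvex losses. Relation~\eqref{eq:nullspace} is one of many ways to use a graph. Agents could also exchange keys, split values into shares and interact for a very long time. This raises the question of what the best protocol on a given graph can learn, and which feature of the graph decides it.

We answer this question for problem~\eqref{eq:problem}. Let $b$ be the size of the largest set of agents no two of which can be disconnected by deleting $t$ other agents. Theorem~\ref{th:risk} shows that, for $M\gtrsim t(t+\log K)$ and a constant privacy level,
\begin{equation}\label{eq:headline}
  \text{optimal excess risk}\;\asymp\;\min\Big\{1,\sqrt{M/b}\Big\}
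\end{equation}
on every connected graph, with constants that do not depend on $G$, $K$, $t$ or $M$. The network is thus worth as much as a curator with $b$ samples. For fixed $t$, the condition $M\gtrsim\log K$ is also necessary (Corollary~\ref{cor:dimension}).

This behavior cannot be seen by studying averages. For $t=1$, a path computes a private sum with the curator's accuracy, up to a constant. Yet it has $b=2$, so its excess risk is bounded below by a constant. One more link turns the path into a ring, for which $b=K$.

\subsection{Related Works}

Cancelling noise for private averaging and gradient methods is developed in~\cite{Imtiaz,Sabater,VS,Allouah,Pathegama}, and privacy with respect to the local view of an agent is studied in~\cite{Cyffers}. Differential privacy against coalitions in a network of private channels goes back to Beimel, Nissim and Omri~\cite{BNO}. Ghazi et al.~\cite{Ghazi} bound the error of summation in terms of a trust graph. These works are concerned mainly with sums and with algorithms built from sums.

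Exponential gaps from the curator model are known for selection and parity learning in the local model~\cite{KLNRS,DuchiRogers}, in the pan-private and robust shuffle models~\cite{CheuUllman}, and for non-interactive protocols with several servers~\cite{CheuYan}; see also~\cite{Asi} on selection through federated interfaces. The closest of these to our lower bound is the work of Cheu and Ullman~\cite{CheuUllman}. We use their type of hard distributions, and Lemma~\ref{lem:curator} adapts their hybrid argument. Each of these results concerns one pattern of communication. We know of no earlier bound of this kind for unrestricted interaction on an arbitrary graph.

In secure computation, an honest majority suffices to compute any function~\cite{BGW}, and disjoint paths can stand in for missing links~\cite{DDWY}. Our upper bound is a standard combination of these facts with the exponential mechanism~\cite{MT}; see~\cite{Damgard} for private selection by secure computation. Bl\"aser et al.~\cite{Blaser} and Beimel~\cite{Beimel} study which functions can be computed exactly and with perfect privacy on networks that have cut vertices. A learner is less constrained, since it may err, may leak, and may choose what to compute.

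The contribution of this paper is the converse, in Theorem~\ref{th:reduction}. It starts from the product structure of transcripts, which is standard in communication complexity and was applied to two-party privacy in~\cite{McGregor}. The idea of changing the input distribution of one party at a time, while the others stay at a reference distribution, appears for broadcast protocols in~\cite{Braverman}. The graph decomposition that we use comes from~\cite{Thomas,Carmesin,Cygan}.

\section{Learning over Inseparable Sets}

Throughout, $1\le t<K$. A \emph{protocol} is a finite sequence of steps. In each step a prescribed agent sends a prescribed neighbor a message, computed from its sample, its independent random coins and the messages it has received. Coins and messages take values in standard Borel spaces, so real vectors are allowed. There is no limit on computation or on the number of steps. Adaptive schedules are covered by empty messages, and broadcasts and public coins by flooding. The \emph{view} of a set $T\subseteq V$ consists of the samples and coins of its members and all messages that they send or receive.

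\begin{definition}[\textbf{Privacy against coalitions}]\label{def:privacy}
A randomized map $\mathcal{M}$ is $(\epsilon,\delta)$-private in a collection of samples if
\begin{equation}
  \Pr\{\mathcal{M}(x)\in F\}\le e^{\epsilon}\Pr\{\mathcal{M}(x')\in F\}+\delta
\end{equation}
for all events $F$ and all inputs $x,x'$ that differ in one of these samples. A protocol is $(\epsilon,\delta,t)$-private if, for every $T$ with $|T|\le t$, the view of $T$ is $(\epsilon,\delta)$-private in the samples outside $T$.
\end{definition}

\noindent The coalition is assumed to follow the protocol. Our lower bounds therefore also apply to protocols that resist deviations.

\begin{definition}[\textbf{Inseparable sets}]
A set $I\subseteq V$ is inseparable if, for every $T$ with $|T|\le t$, all of $I\setminus T$ lies in one connected component of $G-T$. We write $b=b(G,t)$ for the largest size of an inseparable set.
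\end{definition}

\noindent Maximal inseparable sets with more than $t$ elements are known as $(t+1)$-blocks~\cite{Carmesin}. A large enough one can act as a curator for its own samples.

\begin{lemma}[\textbf{Emulating a curator}]\label{lem:emulate}
Let $I$ be inseparable with $|I|>2t$. Let $\mathcal{M}$ be an $(\epsilon,\delta)$-private mechanism that takes one input from a finite set from each member of $I$ and uses finitely many uniform random bits. Then an $(\epsilon,\delta,t)$-private protocol delivers the output of $\mathcal{M}$ to every agent.
\end{lemma}

\begin{proof}
Any two members $u,v$ of $I$ are joined by $t+1$ internally disjoint paths. If they are not adjacent, this is Menger's theorem. If they are adjacent and the claim fails, then a set $Y$ of at most $t-1$ other agents separates them in $G-uv$. Since $|I|\ge t+2$, there is some $k\in I\setminus(Y\cup\{u,v\})$. In $G-uv-Y$ it is disconnected from one of $u,v$, say $u$. Then $Y\cup\{v\}$ separates $k$ from $u$ in $G$, a contradiction.

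To send an element of a finite field from $u$ to $v$, split it into $t+1$ random additive shares and send one along each path. A coalition that contains neither endpoint misses a path, so the shares that it sees are independent of the element. Over these channels, the members of $I$ run the protocol of~\cite{BGW}. It computes any function on a finite domain so that the view of fewer than half of the participants can be simulated exactly from their inputs and the output. We apply it to $\mathcal{M}$, with the random bits taken to be the exclusive-or of strings supplied by all members, and then flood the result. The exclusive-or is uniform given the strings of any $t$ members. The view of a coalition is therefore a randomized function of its own inputs and the output of $\mathcal{M}$, and so is private.
\end{proof}

\noindent This protocol discards all samples outside $I$. The rest of the paper shows that little is lost by doing so.

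\section{Analysis}

\subsection{Modeling Conditions}

The reduction in Section~\ref{sec:privacy} needs only the following setting.

\begin{assumption}[\textbf{Statistical problem}]\label{as:problem}
Samples take values in a finite set $\mathcal{X}$. We are given a reference distribution $P_0$ on $\mathcal{X}$, finitely many alternatives $P_\theta$, and a random index $\bth$ with an arbitrary distribution.
\end{assumption}

\noindent For problem~\eqref{eq:problem} we use the regularity conditions of~\cite{VS} with unit constants, and allow any sample space.

\begin{assumption}[\textbf{Losses}]\label{as:loss}
For every sample $x$ and all $w,w'\in\mathbb{R}^M$,
\begin{equation}
  \|\nabla Q(w;x)\|\le 1,\qquad \|\nabla Q(w;x)-\nabla Q(w';x)\|\le\|w-w'\|.
\end{equation}
\end{assumption}

\noindent Subtracting $Q(0;x)$ from the loss does not change excess risks, so we may assume $Q(0;x)=0$ when convenient. For $S\subseteq V$, let $\partial S$ be the set of agents outside $S$ that have a neighbor in $S$, and let $\overline S=S\cup\partial S$. Total variation distance is denoted by $\TV$.

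\subsection{Privacy Analysis}\label{sec:privacy}

Fix an $(\epsilon,\delta,t)$-private protocol and a problem as in Assumption~\ref{as:problem}. We compare the protocol with a curator who also has a few samples that need no protection.

\begin{definition}[\textbf{Advantage of a curator}]
Let
\begin{equation}
  \Adv(n,r)\triangleq\sup_{\mathcal{M}}\;\E_{\bth}\,\E_{\boldsymbol{y}\sim P_{\bth}^r}\,
  \TV\big(\mathcal{M}(P_{\bth}^n;\boldsymbol{y}),\,\mathcal{M}(P_0^n;\boldsymbol{y})\big).
\end{equation}
The supremum is over mechanisms $\mathcal{M}(x;y)$ that are $(\epsilon,\delta)$-private in $x\in\mathcal{X}^n$ for every $y\in\mathcal{X}^r$, and $\mathcal{M}(P^n;y)$ is the law of the output when $\x\sim P^n$.
\end{definition}

\noindent Since a mechanism may ignore inputs, $\Adv$ is nondecreasing in both arguments. We next define the corresponding quantity in the network. Call an agent \emph{planted} if its sample is drawn from $P_{\bth}$. All samples are independent given $\bth$.

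\begin{definition}[\textbf{Leakage}]
Let $A,T\subseteq V$ be disjoint, and let $u$ specify the samples outside $A$. Write $\Delta_\theta(A,T;u)$ for the total variation distance between the two laws of the view of $T$ that arise when the agents of $A$ all sample from $P_\theta$ or all sample from $P_0$. Set
\begin{equation}
  L_r(A,T)\triangleq\max\;\E\,\Delta_{\bth}(A,T;\boldsymbol{u}).
\end{equation}
The maximum is over a set $D\subseteq V\setminus A$ of at most $r$ planted agents and over fixed values of the samples outside $A\cup D$. The expectation is over $\bth$ and the samples of $D$.
\end{definition}

\noindent Leakage is nondecreasing in $r$, and $L_r(\emptyset,T)=0$. We use it through the following \emph{averaging rule}. Consider two experiments that differ only in whether $A$ is planted or samples from $P_0$. Suppose that at most $r$ other agents are planted, and that every remaining sample is fixed or drawn from $P_0$. Then the distance between the two views of $T$, conditioned on $\bth$ and on any subset of the samples outside $A$, has expectation at most $L_r(A,T)$. Indeed, by convexity, conditioning on all samples outside $A$ can only increase the expected distance. Those drawn from $P_0$ are independent of $\bth$ and of the planted samples, so they can be fixed at their worst values.

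Privacy enters only through the bound
\begin{equation}\label{eq:base}
  L_r(A,T)\le\Adv(|A|,r)\qquad\text{for }|T|\le t,
\end{equation}
which holds because the view of $T$ is one of the mechanisms in the definition of $\Adv$. Our task is to reduce large sets $A$ to sets of size at most $\max\{b,t\}$, at a cost that does not depend on the length of the protocol. We first record the product structure of transcripts in the form that we need.

\begin{lemma}[\textbf{Product form}]\label{lem:product}
Partition $V$ into $S_0,\dots,S_m$. Suppose that the parts draw their samples independently, with part $i$ using one of finitely many laws, indexed by $z_i$. Let $\bPi$ be the sequence of messages sent between different parts, and let $\bPi_i$ be those that enter or leave $S_i$. There are a measure $\nu$ and functions $f_i^{z}\ge0$ such that, for every $(z_0,\dots,z_m)$, the density of $\bPi$ with respect to $\nu$ is
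\begin{equation}\label{eq:product}
  \prod_{i=0}^m f_i^{z_i}(\pi_i).
\end{equation}
Moreover, the conditional law of the samples and coins of $S_i$ given $\bPi$ does not depend on $z_j$ for $j\ne i$.
\end{lemma}

\begin{proof}
We show by induction on the messages in $\bPi$ that, given the messages so far, the private variables (samples and coins) of the parts are independent, and that the law for part $i$ depends only on $z_i$ and the past of $\bPi_i$. This is true at the start. A message leaving $S_i$ is a function of the private variables of $S_i$ and the past of $\bPi_i$. Its conditional law is therefore a kernel $\kappa^{z_i}$ that depends only on that past. Conditioning on the message changes the law for part $i$ alone, which completes the induction.

At each step, let $\overline\kappa$ be the average of the finitely many kernels $\kappa^{z}$. Let $\nu$ be the law generated by the kernels $\overline\kappa$, and let $f_i^z$ be the product of the densities $d\kappa^z/d\overline\kappa$ over the messages leaving $S_i$. Measurable versions of these kernels and densities exist because the spaces are standard Borel.
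\end{proof}

\noindent The next lemma is the main analytic step. It removes any number of regions with small boundaries from the planted set. Each region costs the leakage into its boundary from the inside, plus the leakage into its boundary from the agents that remain. In neither term are both sides planted.

\begin{lemma}[\textbf{Splitting inequalities}]\label{lem:split}
Let $B$ and $T$ be disjoint. For every $A\subseteq B$,
\begin{equation}\label{eq:peel}
  L_r(B,T)\le L_{r+|A|}(B\setminus A,T)+L_r(A,T).
\end{equation}
Further, let $S_1,\dots,S_m$ be disjoint from each other and from $T$. Suppose that $\partial S_i\subseteq T_i\subseteq V\setminus S_i$ and $|T_i|\le t$. With $Z=B\setminus\bigcup_iS_i$,
\begin{equation}\label{eq:split}
  L_r(B,T)\le L_r(Z,T)+\sum_{i=1}^m\Big[L_{r+t}(B\cap S_i,T_i)+L_{r+t}(Z\setminus T_i,T_i)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Choose $D$ and the fixed samples that attain $L_r(B,T)$, and condition on $\bth$ and on the samples outside $B$. For $Y\subseteq B$, let \emph{experiment $Y$} be the one in which $Y$ is planted and $B\setminus Y$ samples from $P_0$. Write $\Pr^Y$ and $\E^Y$ for its probabilities and expectations, and $d_T(Y,Y')$ for the distance between the views of $T$ in experiments $Y$ and $Y'$. We have to bound the average of $d_T(B,\emptyset)$.

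Inequality~\eqref{eq:peel} follows from $d_T(B,\emptyset)\le d_T(B,A)+d_T(A,\emptyset)$ and the averaging rule.

For~\eqref{eq:split}, start from $d_T(B,\emptyset)\le d_T(B,Z)+d_T(Z,\emptyset)$. The second term averages to at most $L_r(Z,T)$. For the first, apply Lemma~\ref{lem:product} with $S_0=V\setminus\bigcup_{i\ge1}S_i$. Part $i\ge1$ has two laws, with $z_i=1$ if $B\cap S_i$ is planted and $z_i=0$ if it samples from $P_0$. Part $0$ has one law for each planted subset of $Z$. Define
\begin{equation}
  h_i\triangleq\big(1-f_i^1/f_i^0\big)_+\in[0,1],
\end{equation}
with $h_i=0$ where $f_i^0=0$. This is a function of $\bPi_i$. Every message in $\bPi_i$ has an endpoint in $\partial S_i$, so $h_i$ is a function of the view of $T_i$.

The view of $T\subseteq S_0$ is determined by $\bPi$ and the private variables of $S_0$. Given $\bPi$, these variables have the same law in experiments $B$ and $Z$. Hence $d_T(B,Z)$ is at most the distance between the two laws of $\bPi$, and~\eqref{eq:product} gives
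\begin{equation}\label{eq:union}
  d_T(B,Z)\le\E^Z\Big(1-\prod_{i=1}^m f_i^1/f_i^0\Big)_+\le\sum_{i=1}^m\E^Zh_i .
\end{equation}
Here we used $1-\prod_ia_i\le\sum_i(1-a_i)_+$ for $a_i\ge0$.

Fix $i$, and put $Y=Z\cap T_i$ and $A_i=B\cap S_i$. Since $h_i$ is a $[0,1]$-valued function of the view of $T_i$,
\begin{equation}\label{eq:outside}
  \E^Zh_i\le d_{T_i}(Z,Y)+\E^Yh_i .
\end{equation}
The densities of $\bPi$ in experiments $Y$ and $Y\cup A_i$ differ only in factor $i$. Integrating their difference over $\{h_i>0\}=\{f_i^1<f_i^0\}$, we find
\begin{equation}\label{eq:inside}
  \E^Yh_i={\Pr}^{Y}\{h_i>0\}-{\Pr}^{Y\cup A_i}\{h_i>0\}\le d_{T_i}(Y\cup A_i,Y).
\end{equation}
The experiments compared in~\eqref{eq:outside} differ on $Z\setminus T_i$, and those in~\eqref{eq:inside} differ on $A_i$. In both cases the other planted agents are $D\cup Y$, and $|D\cup Y|\le r+t$. The averaging rule now yields~\eqref{eq:split}.
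\end{proof}

\noindent To apply~\eqref{eq:split} repeatedly, we need to organize the small vertex cuts of $G$, which may cross and overlap. A \emph{tree decomposition} of $G$ is a tree whose nodes carry subsets of $V$, called bags, such that every edge of $G$ lies in a bag and the bags containing any given agent form a nonempty subtree. We use the following known result.

\begin{lemma}[\textbf{Lean decompositions~\cite{Carmesin}; see also~\cite{Thomas,Cygan}}]\label{lem:lean}
Every graph has a tree decomposition in which adjacent bags share at most $t$ vertices, and in which any two $(t+1)$-element subsets of the same bag are joined by $t+1$ vertex-disjoint paths of the graph. Paths consisting of one vertex are allowed.
\end{lemma}

\noindent This is part of the statement that every graph has a $(t+1)$-lean tree decomposition. Fix such a decomposition. Every path from $\overline S$ to $V\setminus S$ meets $\partial S$. Hence, for every bag $X$ and every $S\subseteq V$,
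\begin{equation}\label{eq:unbreakable}
  |\partial S|\le t\quad\Longrightarrow\quad |X\cap\overline S|\le t\ \ \text{or}\ \ |X\setminus S|\le t .
\end{equation}
A bag can be much larger than $b$, as happens in a large grid with $t=4$. However, all but $b$ of its members can be cut off in a few batches.

\begin{lemma}[\textbf{Structure of a bag}]\label{lem:colors}
Every bag $X$ can be partitioned into possibly empty sets $X_0,X_1,\dots,X_{2t-1}$ with $|X_0|\le b$, so that the following holds. Each $v\in X\setminus X_0$ lies in a set $S_v\subseteq V$ with $|\partial S_v|\le t$ and $|X\cap S_v|\le t$, and for each $c\ge1$ the sets $S_v$, $v\in X_c$, are pairwise disjoint.
\end{lemma}

\begin{proof}
Call $S$ \emph{light} if $|\partial S|\le t$ and $|X\cap\overline S|\le t$. Let $X_0$ consist of the members of $X$ that lie in no light set. Suppose that two of them lie in different components $S,S'$ of $G-T$, where $|T|\le t$. As $S$ is not light, \eqref{eq:unbreakable} gives $|X\setminus S|\le t$. But $\overline{S'}\subseteq V\setminus S$, so $S'$ is light, a contradiction. Thus $X_0$ is inseparable and $|X_0|\le b$.

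For $v\in X\setminus X_0$, let $S_v$ be a smallest light set containing $v$. Say that distinct $u,v\in X\setminus X_0$ \emph{conflict} if $u\in\overline{S_v}$ or $v\in\overline{S_u}$. Each $\overline{S_v}$ contains at most $t-1$ members of $X$ other than $v$. Any $s$ vertices therefore span at most $(t-1)s$ conflicts, and one of them conflicts with at most $2t-2$ of the others. Greedy coloring partitions $X\setminus X_0$ into $2t-1$ classes without conflicts.

Let $u\neq v$ be in the same class. Then $S=S_u\setminus\overline{S_v}$ contains $u$, and $S'=S_v\setminus\overline{S_u}$ contains $v$. A neighbor of $S$ lies in $\overline{S_u}$ and outside $S_v$, and symmetrically for $S'$. It follows that
\begin{equation}
  \partial S\subseteq(\partial S_u\setminus S_v)\cup(\partial S_v\cap S_u),\qquad
  \partial S'\subseteq(\partial S_v\setminus S_u)\cup(\partial S_u\cap S_v).
\end{equation}
Adding cardinalities gives $|\partial S|+|\partial S'|\le|\partial S_u|+|\partial S_v|\le2t$. By symmetry, assume $|\partial S|\le t$. Since $\overline S\subseteq\overline{S_u}$, the set $S$ is light. Minimality forces $S=S_u$, so $S_u$ and $S_v$ are disjoint.
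\end{proof}

\noindent From now on, let
\begin{equation}
  n\triangleq\max\{b,t\},\qquad \zeta_r\triangleq(4K)^{2t-1}\Adv\big(n,\,r+2t(2t-1)\big).
\end{equation}

\begin{lemma}[\textbf{Leakage from one bag}]\label{lem:bag}
If $X$ is a bag, $|T|\le t$ and $B\subseteq X\setminus T$, then $L_r(B,T)\le\zeta_r$.
\end{lemma}

\begin{proof}
We prove by induction on $c$, for all $r$ and $T$ at once, that
\begin{equation}\label{eq:colorind}
  L_r(B,T)\le(4K)^c\Adv(n,r+2tc)\qquad\text{if } B\subseteq(X_0\cup\dots\cup X_c)\setminus T.
\end{equation}
The case $c=0$ is~\eqref{eq:base}. For $c\ge1$, let $A$ be the set of $v\in B\cap X_c$ for which $S_v$ meets $T$. These sets $S_v$ are disjoint, so $|A|\le t$. With $B'=B\setminus A$, relations~\eqref{eq:peel} and~\eqref{eq:base} give
\begin{equation}
  L_r(B,T)\le L_{r+t}(B',T)+\Adv(n,r).
\end{equation}
Now apply~\eqref{eq:split} to $B'$, with the regions $S_v$ for $v\in B'\cap X_c$ and with $T_v=\partial S_v$:
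\begin{equation}
  L_{r+t}(B',T)\le L_{r+t}(Z,T)+\sum_{v}\Big[L_{r+2t}(B'\cap S_v,T_v)+L_{r+2t}(Z\setminus T_v,T_v)\Big].
\end{equation}
The remainder $Z$ contains no member of $X_c$, so the induction hypothesis covers the terms involving $Z$. Since $|B'\cap S_v|\le t$, relation~\eqref{eq:base} covers the others. In total there are at most $2K+2\le4K$ terms, each bounded by $(4K)^{c-1}\Adv(n,r+2tc)$. This proves~\eqref{eq:colorind}, and $c=2t-1$ gives the claim.
\end{proof}

\noindent It remains to pass from one bag to the whole tree. We do so by halving the planted set, using only coalitions that lie inside a bag.

\begin{lemma}[\textbf{Leakage from the network}]\label{lem:tree}
Let $T$ be contained in a bag, with $|T|\le t$. If $B\subseteq V\setminus T$ and $|B|<2^j$, then
\begin{equation}
  L_r(B,T)\le3(2^j-1)\,|B|\,\zeta_{r+2tj}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j$, for all $r$ and $T$ at once. The claim is trivial for empty $B$, which includes the case $j=0$. Let $B$ be nonempty, and abbreviate $\zeta=\zeta_{r+2tj}$.

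Assign each member of $B$ to one node whose bag contains it. Choose a node such that each branch of the tree at that node is assigned at most $|B|/2$ members, and let $X$ be its bag. For branch $i$, let $S_i$ be the union of its bags with $X$ removed, and let $T_i$ be the intersection of $X$ with the adjacent bag of the branch. By the definition of a tree decomposition, the sets $S_i$ partition $V\setminus X$, every bag of branch $i$ lies in $S_i\cup T_i$, and $\partial S_i\subseteq T_i$. Also $|T_i|\le t$. The sets $A_i=B\cap S_i$ satisfy $|A_i|\le|B|/2<2^{j-1}$.

If $T\subseteq X$, apply~\eqref{eq:split} to the regions $S_i$ with $A_i\ne\emptyset$. The remainder lies in $X$, so Lemma~\ref{lem:bag} gives
\begin{equation}\label{eq:center}
  L_r(B,T)\le\sum_iL_{r+t}(A_i,T_i)+(|B|+1)\zeta .
\end{equation}

Otherwise $T$ lies in a bag of some branch, say the first, so that $T\subseteq S_1\cup T_1$. The region $U=V\setminus(S_1\cup T_1)$ is disjoint from $T$ and has $\partial U\subseteq T_1$. Applying~\eqref{eq:split} to this single region yields
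\begin{equation}
  L_r(B,T)\le L_r\big(A_1\cup(B\cap T_1),T\big)+L_{r+t}(B\cap U,T_1)+L_{r+t}(A_1,T_1).
\end{equation}
By~\eqref{eq:peel} and Lemma~\ref{lem:bag}, the first term is at most $L_{r+t}(A_1,T)+\zeta$. In the second term the coalition $T_1$ lies in $X$, so the argument for~\eqref{eq:center} applies with $r+t$ in place of $r$. Therefore
\begin{equation}\label{eq:offcenter}
  L_r(B,T)\le L_{r+t}(A_1,T)+L_{r+t}(A_1,T_1)+\sum_{i\ge2}L_{r+2t}(A_i,T_i)+(|B|+2)\zeta .
\end{equation}

In~\eqref{eq:center} and~\eqref{eq:offcenter}, every coalition lies in a bag and each $A_i$ occurs at most twice. By induction, each occurrence contributes at most $3(2^{j-1}-1)|A_i|\zeta$. The total is at most $\big(6(2^{j-1}-1)+3\big)|B|\zeta=3(2^j-1)|B|\zeta$.
\end{proof}

\begin{theorem}[\textbf{Reduction from a network to a curator}]\label{th:reduction}
Under Assumption~\ref{as:problem}, every $(\epsilon,\delta,t)$-private protocol on $G$ satisfies, for every agent $k$,
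\begin{equation}\label{eq:reduction}
  \E_{\bth}\,\E_{\x_k\sim P_{\bth}}\,\Delta_{\bth}\big(V\setminus\{k\},\{k\};\x_k\big)\le(4K)^{2t+1}\,\Adv(n,r^\star),
\end{equation}
where $n=\max\{b,t\}$ and $r^\star\triangleq2t\big(2t+\lceil\log_2K\rceil\big)$.
\end{theorem}

\begin{proof}
The left side is at most $L_1(V\setminus\{k\},\{k\})$. Apply Lemma~\ref{lem:tree} with $j=\lceil\log_2K\rceil$. The resulting factor is at most $6K^2(4K)^{2t-1}\le(4K)^{2t+1}$, and the number of public samples is $1+2tj+2t(2t-1)\le r^\star$.
\end{proof}

\noindent The left side of~\eqref{eq:reduction} measures how well agent $k$ can tell, from everything it has seen, whether the rest of the network samples from $P_{\bth}$ or from $P_0$. If the curator's advantage is exponentially small, then for fixed $t$ only an exponentially large network can amplify it to a constant.

\subsection{Performance Analysis}

We apply Theorem~\ref{th:reduction} to nearly orthogonal alternatives. Let $g_1,\dots,g_N:\mathcal{X}\to\{\pm1\}$ have mean zero under $P_0$, with $|\E_{P_0}g_\theta g_{\theta'}|\le1/N$ for $\theta\ne\theta'$. For $0<\alpha\le1$, let
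\begin{equation}\label{eq:family}
  P_\theta(x)=\big(1+\alpha g_\theta(x)\big)P_0(x),\qquad\bth\ \text{uniform on }\{1,\dots,N\}.
\end{equation}

\begin{lemma}[\textbf{Advantage against nearly orthogonal alternatives}]\label{lem:curator}
For the family~\eqref{eq:family} and all $s,r\ge0$,
\begin{equation}
  \Adv(s,r)\le s\Big(\sqrt{2e^{\epsilon+\alpha^2(s+r)}/N}+\delta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Switch the $s$ private samples from $P_{\bth}$ to $P_0$ one at a time. Consider one switch, and condition on the value $u$ of all other samples, private and public. Let $R_x$ be the law of the output when the switched sample equals $x$, and let $\nu=R_{x_0}$ for some fixed $x_0$. Privacy gives $R_x(F)\le e^\epsilon\nu(F)+\delta$ for every event $F$. Truncating the density of the absolutely continuous part of $R_x$ at $e^\epsilon$, we can write $R_x=p_x\nu+R'_x$, where $0\le p_x\le e^\epsilon$, $\int p_x\,d\nu\le1$, and $R'_x$ is a measure of mass at most $\delta$.

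The switch changes the law of the output by $\alpha\,\E_{P_0}[g_\theta(\x)R_{\x}]$. Its cost in total variation is thus at most $H_\theta(u)+\delta$, where
\begin{equation}
  H_\theta(u)\triangleq\int\big|\E_{P_0}[g_\theta(\x)p_{\x}]\big|\,d\nu .
\end{equation}
The Gram matrix of the functions $g_\theta$ has absolute row sums at most $2$, and hence norm at most $2$. Together with Jensen's inequality, this gives
\begin{equation}
  \sum_{\theta=1}^NH_\theta(u)^2\le2\int\E_{P_0}\big[p_{\x}^2\big]\,d\nu\le2e^\epsilon\qquad\text{for every }u.
\end{equation}
Given $\theta$, each entry of $\boldsymbol{u}$ has law $P_\theta$ or $P_0$. The density of $\boldsymbol{u}$ with respect to the product of copies of $P_0$ therefore has second moment at most $(1+\alpha^2)^{s+r}$ under that product. By the Cauchy--Schwarz inequality, $\E H_{\bth}(\boldsymbol{u})\le\big((1+\alpha^2)^{s+r}\,2e^\epsilon/N\big)^{1/2}$. Summing over the $s$ switches proves the claim.
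\end{proof}

\begin{lemma}[\textbf{Identification}]\label{lem:identify}
Let $\Gamma\triangleq(4K)^{2t+2}$, and suppose that
\begin{equation}\label{eq:conditions}
  N\ge\Gamma^4,\qquad\delta\le1/\Gamma,\qquad\epsilon+\alpha^2(n+r^\star)\le\tfrac12\ln N .
\end{equation}
If all agents sample from $P_{\bth}$ in~\eqref{eq:family} and run an $(\epsilon,\delta,t)$-private protocol, then each agent identifies $\bth$ with probability less than $2/3$.
\end{lemma}

\begin{proof}
Suppose first that only agent $k$ is planted and that the others sample from $P_0$. Since $P_\theta\le2P_0$, its guess is correct with probability at most $2/N$. By Theorem~\ref{th:reduction}, Lemma~\ref{lem:curator} and $n\le K$, planting the other agents adds at most
\begin{equation}
  \frac{\Gamma}{4}\big(\sqrt2\,N^{-1/4}+\delta\big)\le\frac{\sqrt2+1}{4}<0.61 .
\end{equation}
Finally, $2/N<0.01$.
\end{proof}

\noindent We now return to problem~\eqref{eq:problem}. Fix any agent $k$, and let $\w_k$ be a model computed from its view. The optimal excess risk is
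\begin{equation}
  \mathcal{R}\triangleq\sup_Q\;\inf\;\sup_P\;\Big[\E J(\w_k)-\min_{\|w\|\le1}J(w)\Big],
\end{equation}
where $Q$ ranges over the losses in Assumption~\ref{as:loss}, and the infimum is over all $(\epsilon,\delta,t)$-private protocols on $G$ and all such estimates.

\begin{theorem}[\textbf{Optimal risk on every graph}]\label{th:risk}
There are universal constants $c,C>0$ with the following property. Let $G$ be any connected graph, and suppose that
\begin{equation}\label{eq:regime}
  M\ge\max\big\{t^2,\;8(t+1)\log_2(4K)\big\},\qquad0<\epsilon\le M/6,\qquad0\le\delta\le(4K)^{-2t-2}.
\end{equation}
Then, with $\rho\triangleq\min\{1,\sqrt{M/b}\}$,
\begin{equation}\label{eq:risk}
  c\,\rho\;\le\;\mathcal{R}\;\le\;C\Big(\rho+\frac{\rho^2\ln(3/\rho)}{\epsilon}\Big).
\end{equation}
In particular, $\mathcal{R}=\Theta(\rho)$ whenever $\epsilon\gtrsim\rho\ln(3/\rho)$, which includes every constant $\epsilon$. The upper bound is attained with $\delta=0$ and with all agents receiving the same model. It holds without~\eqref{eq:regime} if $b>2t$.
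\end{theorem}

\begin{proof}
\emph{Lower bound.} A maximal set of points in the unit ball at mutual distances at least $1/2$ has at least $2^M$ elements, by comparison of volumes. Choose $N=2^M$ of them, $w_1^o,\dots,w_N^o$, and define
\begin{equation}
  \varphi_\theta(w)=\frac1{128}\big(1-16\|w-w_\theta^o\|^2\big)_+^2,\qquad
  Q(w;x)=-\sum_{\theta=1}^Nx_\theta\,\varphi_\theta(w),\qquad x\in\{\pm1\}^N .
\end{equation}
The functions $\varphi_\theta$ are continuously differentiable, and are nonzero on disjoint open balls of radius $1/4$. Inside its ball, $\varphi_\theta$ has Hessian eigenvalues in $[-1/2,1]$ and gradient norm at most $1/4$. Hence $Q$ satisfies Assumption~\ref{as:loss}.

Use the family~\eqref{eq:family} with $P_0$ uniform, $g_\theta(x)=x_\theta$ and
\begin{equation}
  \alpha^2=\min\Big\{1,\frac{\ln N}{4(n+r^\star)}\Big\}.
\end{equation}
Since $M/6\le\frac14\ln N$, conditions~\eqref{eq:conditions} follow from~\eqref{eq:regime}. Under $P_\theta$ we have $J=-\alpha\varphi_\theta$, so every point outside the open ball around $w_\theta^o$ has excess risk $\alpha/128$. A point inside that ball identifies $\theta$. By Lemma~\ref{lem:identify}, the expected excess risk is at least $\alpha/384$ for some $\theta$. Finally, \eqref{eq:regime} gives
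\begin{equation}
  n+r^\star\le b+5t^2+2t\lceil\log_2K\rceil\le b+6M\le7\max\{b,M\},
\end{equation}
so that $\alpha^2\ge\rho^2(\ln2)/28$.

\emph{Upper bound.} If $b\le M$, the output $0$ has excess risk at most $1=\rho$. Otherwise $b>M$, and $b>2t$ holds by~\eqref{eq:regime} or by hypothesis. Let $I$ be an inseparable set of size $b$, and let $\mathcal{W}$ be a $\rho$-net of the unit ball with $|\mathcal{W}|\le(3/\rho)^M$. Normalize $Q(0;x)=0$. For $w\in\mathcal{W}$, each $\ell\in I$ rounds $Q(w;\x_\ell)\in[-1,1]$ toward zero to a multiple $\widehat Q_\ell(w)$ of $\rho$.

The exponential mechanism~\cite{MT} selects $w\in\mathcal{W}$ with probability proportional to $\exp\big(-\frac\epsilon8\sum_{\ell\in I}\widehat Q_\ell(w)\big)$. It is $(\epsilon/2,0)$-private, and the expected value of $\sum_\ell\widehat Q_\ell$ at its output exceeds the minimum by at most $8\ln|\mathcal{W}|/\epsilon$. Replace each of its finitely many output distributions by one with dyadic probabilities, each within a factor $e^{\min\{\epsilon,1\}/4}$ of the original. The new mechanism is $(\epsilon,0)$-private, uses finitely many random bits, and has at most twice that expected error. Lemma~\ref{lem:emulate} implements it on $G$.

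The process $\frac1b\sum_{\ell\in I}Q(w;\x_\ell)-J(w)$ vanishes at $w=0$. By Hoeffding's inequality, its increments are sub-Gaussian with scale $O(\|w-w'\|/\sqrt b)$. Dudley's inequality~\cite[Sec.~8.1]{Vershynin} then bounds the expected supremum of its absolute value over the unit ball by a constant times $b^{-1/2}\int_0^1\sqrt{M\ln(3/s)}\,ds=O(\rho)$. The net and the rounding cost at most $3\rho$, and the selection costs at most $16M\ln(3/\rho)/(\epsilon b)$. Adding these errors gives~\eqref{eq:risk}.
\end{proof}

\noindent The logarithmic condition on $M$ marks a real change of behavior.

\begin{corollary}[\textbf{Largest learnable dimension}]\label{cor:dimension}
Fix $t$, $\epsilon>0$ and an accuracy $0<\gamma<\min\{c,1\}$, and let $\delta=0$. Uniformly over connected graphs with sufficiently many agents, the largest dimension $M$ for which $\mathcal{R}\le\gamma$ is $\Theta(b+\log K)$.
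\end{corollary}

\begin{proof}
Theorem~\ref{th:risk} gives $\mathcal{R}\ge c$ when $M$ exceeds a large multiple of $b+\log K$, and $\mathcal{R}\le\gamma$ when $M$ is at most a small multiple of $b$. It remains to reach dimension $\Omega(\log K)$ on any graph. Take a $(\gamma/2)$-net $\mathcal{W}$ with $|\mathcal{W}|\le(6/\gamma)^M$, and assign $s=\lfloor K/|\mathcal{W}|\rfloor$ agents to each of its points. Each of them floods its normalized loss at that point plus Laplace noise of scale $2/\epsilon$, which is private against every coalition. Select the point with the smallest average. Each average has variance at most $(1+8/\epsilon^2)/s$, so the excess risk is at most $\gamma/2+2\sqrt{|\mathcal{W}|(1+8/\epsilon^2)/s}$. This is at most $\gamma$ when $M$ is at most a small multiple of $\log K$.
\end{proof}

\noindent The same argument limits classification. A class of $\{\pm1\}$-valued concepts has statistical query dimension at least $N$ under a feature distribution if it contains $N$ concepts whose pairwise correlations are at most $1/N$ in absolute value (cf.~\cite{Blum}).

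\begin{corollary}[\textbf{Classification}]
Let $\delta\le(4K)^{-2t-2}$. Suppose that an $(\epsilon,\delta,t)$-private protocol, given one labeled example per agent, lets some fixed agent learn every concept of such a class to error $1/5$ with probability at least $2/3$. Then
\begin{equation}
  \ln N=O\big(b+t^2+t\log K+\epsilon\big).
\end{equation}
In particular, for fixed $t$ and $\epsilon$, learning parities of $M$ bits requires $b=\Omega(M)$ or $K=2^{\Omega(M)}$.
\end{corollary}

\begin{proof}
Let $P_0$ give the features an independent uniform label, and let $g_\theta$ be the product of the label and the value of concept $\theta$. With $\alpha=1$, the law $P_\theta$ produces examples labeled by that concept. For $N>5$, any two of the $N$ concepts disagree with probability more than $2/5$, so a hypothesis with error at most $1/5$ identifies $\theta$. By Lemma~\ref{lem:identify}, the first or the third condition in~\eqref{eq:conditions} must fail. The $2^M$ parities are orthogonal under the uniform distribution.
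\end{proof}

\section{Examples}

Table~\ref{tab:examples} evaluates Theorem~\ref{th:risk} on several topologies. In the chain of cliques, consecutive cliques share $t$ agents and all other pairs of cliques are disjoint.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Graph & Coalition size & $b$ & Order of $\mathcal{R}$\\
\midrule
Any tree & $t=1$ & $2$ & $1$\\
Ring & $t=1$ & $K$ & $\sqrt{M/K}$\\
Large square torus & $t\le3$ & $K$ & $\sqrt{M/K}$\\
Large square torus & $t=4$ & $2$ & $1$\\
Chain of cliques of size $s\ge M$ & $t<s/2$ & $s$ & $\sqrt{M/s}$\\
\bottomrule
\end{tabular}
\caption{Optimal excess risk under~\eqref{eq:regime}, for constant $\epsilon$ and $M\le K$.}
\label{tab:examples}
\end{table}

The path shows how far averaging and learning can diverge. Let $t=1$, and let each agent hold a number in $[0,1]$. The first agent adds Laplace noise of scale $1/\epsilon$ to its number, and a running sum travels along the path. The last agent adds a second such noise term and floods the total. An agent learns only a noisy sum of the numbers on its left and a noisy sum of those on its right. The protocol is therefore $(\epsilon,0,1)$-private, and it computes the average with error $O(1/(\epsilon K))$. Nevertheless, in the regime~\eqref{eq:regime}, no private protocol on the path solves~\eqref{eq:problem} more than a constant factor better in the worst case than the rule that outputs $0$.

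In the chain of cliques, every agent has more than $t$ neighbors, so no coalition can surround it, and every clique can emulate a curator. Even so, polynomially many overlapping cliques that interact freely attain the same order of risk as one clique alone.

\section{Conclusion}

For smooth nonconvex losses in dimension $M\gtrsim t(t+\log K)$, the optimal excess risk of private decentralized learning is set by one graph parameter, the size of the largest inseparable set. The lower bound covers graph-homomorphic perturbations and every other interactive protocol, and it rests on a reduction from networks to curators that holds for any finite statistical problem.

Several questions remain open. We have not determined the dependence on $\epsilon$ below $\rho\ln(3/\rho)$, or whether the conditions $M\ge t^2$ and $\delta\le K^{-O(t)}$ can be relaxed. The protocol that attains the bound uses identically distributed samples and takes time exponential in $M$. Finally, our results concern excess risk and computationally unbounded coalitions. They do not limit the search for stationary points, or protocols whose privacy rests on cryptographic assumptions.

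\end{document}
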